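# A Short Proof of the Interior Point Theorems for PLQ Estimation and Kalman Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aravkin, Burke and Pillonetto showed that estimation problems with piecewise linear quadratic (PLQ) penalties have a well-behaved central path. They also showed that, for Kalman smoothing, the cost of an interior point iteration is linear in the length of the time series. We prove both theorems from one linear solve and two elementary inequalities. These give a global error bound for the Newton step, of which uniqueness, boundedness and differentiability of the path are special cases. The same inequalities give existence of the path and convergence of an explicit method. The proof needs no implicit function theorem, barrier function or multiplier rule.

## 1. Introduction

Suppose that an unknown vector $x$ is to be recovered from the linear model $\mu=Gx+w$, $z=Hx+v$. Gaussian errors $w$ and $v$ lead to least squares. If $x$ is a sequence of $N$ states, the Kalman smoother solves that problem in $O(N)$ operations. Robust and sparse estimators instead solve
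$$\min_x\; V(Hx-z)+W(Gx-\mu), \tag{1.1}$$
with losses such as the $\ell_1$, Huber or Vapnik penalties, all of which are piecewise linear quadratic (PLQ).

The main result of Aravkin, Burke and Pillonetto (2013), cited below as ABP, is that interior point (IP) methods solve (1.1) for PLQ penalties while preserving the efficiency of the Kalman smoother. It comes in two parts. Their Theorem 14 (arXiv numbering) establishes six properties of the central path, and their Theorem 18 applies it to smoothing and counts operations. We prove both.

Several routes to central path theorems are known. ABP follow the theory of monotone complementarity problems (Kojima et al., 1991), using continuation and the implicit function theorem. Monteiro and Pang (1996) use local homeomorphisms. The shortest route we know minimizes a logarithmic barrier (Monteiro and Adler, 1989; Wright, 1997). It gives existence and uniqueness, and leaves boundedness, differentiability and convergence of an algorithm to further arguments.

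The work closest to ours concerns full Newton steps. Terlaky (2001) and Roos, Terlaky and Vial (2005) construct the central path of a linear program by such steps, and we borrow that idea. Targets for the square roots of the complementarity products are used by Jansen et al. (1996). The step we take, and its quadratic convergence, are due to Darvay (2002, 2003); see Achache (2006) and Asadi et al. (2020) for quadratic and complementarity problems. Permenter (2022, Lemma 3.1) proves a related inequality between two central points. Our linear algebra is the standard elimination that ABP also use.

The simplification comes from reading the Newton analysis backward. *Every* strictly feasible point is the result of one Newton step from any other, for a suitable target. The inequalities that govern one step therefore compare arbitrary pairs of points. This gives the global estimate (3.3), which replaces four separate arguments. We have not seen it used in this way before.

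Section 2 fixes notation. Section 3 states the central path theorem and the lemma behind it, and Section 4 treats Kalman smoothing. Section 5 compares the proof with earlier ones. The proofs are in the Appendix.

## 2. PLQ Functions and Optimality Conditions

### 2.1 Preliminaries

- (Vectors) Products, quotients, square roots and inequalities of vectors are componentwise. Thus $sq$ is a vector, while $s^Tq$ is a scalar.
- (Norm and minimum) $\|t\|$ is the Euclidean norm of $t$, and $\min t$ is its smallest entry.
- (Matrices) $D(t)$ is the diagonal matrix with diagonal $t$, and $\mathbf 1$ is the vector of ones.

### 2.2 PLQ functions

**Definition 1 (PLQ function).** Let $M$ be symmetric positive semidefinite, let $B$ be injective, and let $U=\{u: A^Tu\le a\}$ be nonempty, where $A$ has $\ell$ columns. The associated PLQ function is
$$\rho(y)=\sup_{u\in U}\left\{u^T(b+By)-\tfrac12u^TMu\right\}. \tag{2.1}$$
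It is called a penalty if $0\in U$.

Let $\mathcal A$ be the affine set of points $\zeta=(s,q,u,y)$ that satisfy
$$s+A^Tu=a,\qquad b+By-Mu-Aq=0,\qquad B^Tu=0. \tag{2.2}$$
The Karush–Kuhn–Tucker (KKT) conditions for minimizing $\rho$ are
$$\zeta\in\mathcal A,\qquad s,q\ge0,\qquad sq=0. \tag{2.3}$$
If $(\Delta s,\Delta q,\Delta u,\Delta y)$ is the difference of two points of $\mathcal A$, then (2.2) gives the usual monotonicity relation
$$\Delta s^T\Delta q=-\Delta u^TA\Delta q=\Delta u^T(M\Delta u-B\Delta y)=\Delta u^TM\Delta u\ge0. \tag{2.4}$$

## 3. Optimization with PLQ Penalties

Define the strictly feasible set and its slices by
$$\mathcal F_+=\{\zeta\in\mathcal A: s,q>0\},\qquad \mathcal F_+(\tau)=\{\zeta\in\mathcal F_+: s^Tq\le\tau\}.$$
The central path $\mathcal C$ consists of the points of $\mathcal F_+$ with $sq=\gamma\mathbf 1$ for some $\gamma>0$. IP methods apply Newton's method to
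$$F_\gamma(\zeta)=\big(s+A^Tu-a,\;\; sq-\gamma\mathbf 1,\;\; b+By-Mu-Aq,\;\; B^Tu\big)$$
on the region $s,q>0$. The Jacobian $J(\zeta)$ of this map does not depend on $\gamma$.

**Theorem 2 (ABP, Theorem 14).** *Assume that*
$$\mathcal F_+\neq\emptyset\qquad\text{and}\qquad \operatorname{null}(M)\cap\operatorname{null}(A^T)=\{0\}. \tag{3.1}$$

*(i) $J(\zeta)$ is invertible at every $\zeta\in\mathcal F_+$.*

*(ii) A point of $\mathcal F_+$ is determined by its components $(s,q)$.*

*(iii) $\mathcal F_+(\tau)$ is bounded for $0<\tau<\infty$.*

*(iv) For each vector $g>0$, exactly one point of $\mathcal F_+$ has $sq=g$.*

*(v) For each $\gamma>0$, the map $F_\gamma$ has exactly one zero $\zeta(\gamma)$ with $s,q>0$. The curve $\gamma\mapsto\zeta(\gamma)$ is differentiable, and its image is $\mathcal C$.*

*(vi) This curve has cluster points as $\gamma\downarrow0$, and all of them solve (2.3).*

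If $\ell=0$, the elimination in Section 6.1 shows that (2.2) is a nonsingular linear system, and one Newton step solves the problem. We therefore take $\ell\ge1$.

Call $r=\sqrt{sq}$ the *root* of a point $\zeta\in\mathcal F_+$. The Newton step from $\zeta$ for the equation $\sqrt{sq}=t$ on $\mathcal A$ lands at
$$S_\zeta(t)=\zeta+J(\zeta)^{-1}\big(0,\;2r(t-r),\;0,\;0\big). \tag{3.2}$$
The map $S_\zeta$ is affine, and $S_\zeta(r)=\zeta$. For a target $t>0$, put $\delta(\zeta,t)=\|t-r\|/\min t$.

**Lemma 3 (Newton step).** *Assume (3.1), and let $\zeta\in\mathcal F_+$ have root $r$.*

*(a) There is a constant $C_\zeta$ such that every $\zeta'\in\mathcal F_+$, with root $r'$, satisfies*
$$\|\zeta'-S_\zeta(r')\|\le C_\zeta\,\|r'-r\|^2. \tag{3.3}$$

*(b) If $t>0$ and $\delta(\zeta,t)<1$, then $S_\zeta(t)\in\mathcal F_+(\|t\|^2)$ and $\delta(S_\zeta(t),t)\le\delta(\zeta,t)^2$.*

Part (b) is a form of Darvay's estimate. In part (a), the two points need not be close. Taking $r'=r$ gives uniqueness, keeping $r'$ bounded gives boundedness, and letting $r'\to r$ gives differentiability. The Appendix has the details.

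## 4. Kalman Smoothing with PLQ Penalties

Let the states $x_k\in\mathbb R^n$ and measurements $z_k\in\mathbb R^m$ obey
$$x_k=G_kx_{k-1}+w_k,\qquad z_k=H_kx_k+v_k,\qquad k=1,\dots,N,$$
where $x_0$ is known and $G_1=I$. The errors are independent, with densities proportional to $\exp[-\rho_k^w(Q_k^{-1/2}w_k)]$ and $\exp[-\rho_k^v(R_k^{-1/2}v_k)]$. Here $\rho_k^w$ and $\rho_k^v$ are PLQ penalties, whose data carry the same indices, and the positive definite matrices $Q_k^{-1/2}$ and $R_k^{-1/2}$ are given. The maximum a posteriori estimate minimizes
$$\rho(x)=\sum_{k=1}^N\Big[\rho_k^w\big(Q_k^{-1/2}(x_k-G_kx_{k-1})\big)+\rho_k^v\big(R_k^{-1/2}(H_kx_k-z_k)\big)\Big]. \tag{4.1}$$

Group the dual variables by time, as $u_k=(u_k^w,u_k^v)$. Then (4.1) has the form (2.1) with $y=x$. The matrices $M$ and $A$ are block diagonal, and the $k$th block row $E_k$ of $B$ is given by
$$E_kx=\begin{pmatrix}B_k^wQ_k^{-1/2}(x_k-G_kx_{k-1})\\ B_k^vR_k^{-1/2}H_kx_k\end{pmatrix}. \tag{4.2}$$
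In (4.2) we read $x_0$ as $0$, since constants belong to $b$. If $Bx=0$, the upper components give $x_1=0$, $x_2=0,\dots$ in turn. Hence $B$ is injective.

To count operations, let $d$ bound the orders of the matrices $M_k^w,M_k^v$. Let each of $A_k^w,A_k^v$ have at most $l$ columns, with at most $\nu$ nonzero entries per column, where $\nu\ge1$. A scalar square root counts as one operation.

**Theorem 4 (PLQ Kalman smoother; ABP, Theorem 18).** *Assume that $\mathcal F_+\ne\emptyset$ and that, for every $k$,*
$$\operatorname{null}(M_k^w)\cap\operatorname{null}((A_k^w)^T)=\{0\},\qquad \operatorname{null}(M_k^v)\cap\operatorname{null}((A_k^v)^T)=\{0\}. \tag{4.3}$$

*(i) Theorem 2 holds for (4.1), and the following IP method solves the problem. Choose any $\zeta^0\in\mathcal F_+$, with root $r^0$, and set*
$$\theta=\frac{\min r^0}{6\|r^0\|},\qquad t^j=(1-\theta)^jr^0,\qquad \zeta^{j+1}=S_{\zeta^j}(t^{j+1}). \tag{4.4}$$
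*The iterates form a bounded sequence in $\mathcal F_+$ whose cluster points solve (2.3). Their state components $x^j$ satisfy*
$$\rho(x^j)-\min\rho\le(1-\theta)^{2j}\|r^0\|^2.$$

*(ii) One iteration of (4.4), or one Newton step for $F_\gamma$ at any point with $s,q>0$, takes $O[N(n^3+m^3+d^3+\nu^2l)]$ operations. For $d=O(n+m)$ and $\nu=O(1)$, this is*
$$O[N(n^3+m^3+l)]. \tag{4.5}$$

**Remark 5 (the operation count).** ABP obtain (4.5) under three conventions. They hold the number of iterations fixed, and they take the dual blocks to have sizes $n$ and $m$. They also treat a column of $A$ as having unit cost, since they charge $O(Nl)$ for back substitution and nothing for forming $AD(q/s)A^T$. Under these conventions our proof gives (4.5) for every $A$. The parameters $d$ and $\nu$ record the cost when all arithmetic is counted. For coordinatewise $\ell_2$, $\ell_1$, Huber, Vapnik and elastic net penalties, $d\le2\max(n,m)$ and $\nu=1$.

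Some such convention is necessary. In (4.1), take $N=1$, $m=n$, $x_0=0$, $z_1=2\cdot\mathbf 1$ and $Q_1=R_1=H_1=I$. Give both penalties $M=B=I$ and $b=0$, with $U^v=\mathbb R^n$ and $U^w=\{u:A^Tu\le\mathbf 1\}$ for an entrywise positive $n\times l$ matrix $A$. The hypotheses hold, since $u^w=-u^v=\mathbf 1-Aq/2$ and $x=z_1-u^w$ give a point of $\mathcal F_+$ for large $q$. The minimizer is $\mathbf 1$ exactly when $\mathbf 1\in U^w$. This is true if every entry of $A$ equals $1/(2n)$, and false once any single entry is raised to $2$. A solver must therefore read all $nl$ entries, which exceeds (4.5) when $l=n^3$.

**Remark 6 (finite penalties).** ABP also describe (4.3) as finiteness of the penalties. We do not assume finiteness, but that reading is covered too. If (2.1) is finite everywhere, then $b$ and the range of $B$ are orthogonal to $\operatorname{null}(M)\cap\operatorname{null}(A^T)$. Let $P$ be the orthogonal projector onto this subspace. Replacing $M$ by $M+P$, and $u$ by $u-Pu$, preserves $\rho$ and strict feasibility. Doing so for each penalty enforces (4.3).

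## 5. Conclusions

Once the Newton system has been solved, the rest of the central path theorem follows from monotonicity and the inequality $4\alpha\beta\le(\alpha+\beta)^2$. The table shows which arguments this replaces.

| Claim | ABP | Barrier route | Here |
|---|---|---|---|
| $(s,q)$ determines $(u,y)$ | null space argument | null space argument | (3.3) |
| Bounded slices | monotonicity, then a normalized divergent sequence | monotonicity, then a bound on the free variables | (3.3) |
| Uniqueness | case analysis of signs | strict convexity | (3.3) |
| Differentiability | implicit function theorem | implicit function theorem | (3.3) |
| Existence | implicit function theorem and maximal continuation | compact level sets and Lagrange multipliers | Lemma 3(b) |
| Convergence of a method | left to the literature | separate Newton analysis | Lemma 3(b) |

The only theorem of analysis we use is that bounded sequences have cluster points. The elimination that proves Theorem 2(i) also gives the operation count, so the smoothing problem needs no reduction of its own. As in ABP, linearity in $N$ refers to the cost of one iteration.

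## 6. Appendix

### 6.1 Proof of Theorem 2(i)

Let $s,q>0$. The square system $J(\zeta)\Delta\zeta=f$ reads
$$\Delta s+A^T\Delta u=f_1,\quad q\Delta s+s\Delta q=f_2,\quad B\Delta y-M\Delta u-A\Delta q=f_3,\quad B^T\Delta u=f_4.$$
The matrix $T=M+AD(q/s)A^T$ is positive definite by (3.1). So is $\Omega=B^TT^{-1}B$, because $B$ is injective. Put $c=f_3+A\big((f_2-qf_1)/s\big)$. Substituting each equation into the next turns the system into
$$\begin{aligned}\Omega\,\Delta y&=f_4+B^TT^{-1}c, &\qquad \Delta u&=T^{-1}(B\Delta y-c),\\ \Delta s&=f_1-A^T\Delta u, & \Delta q&=(f_2-q\Delta s)/s,\end{aligned} \tag{6.1}$$
which has exactly one solution. ∎

### 6.2 Proof of Lemma 3

By (3.2), a point $\zeta'$ equals $S_\zeta(t)$ if and only if $\zeta'\in\mathcal A$ and $qs'+sq'=2rt$. In that case
$$s'q'\le t^2\qquad\text{and}\qquad 2r^Tt\le\|r\|^2+s'^Tq'. \tag{6.2}$$
The first inequality is $4(qs')(sq')\le(qs'+sq')^2$ divided by $4r^2$. The second is $(s'-s)^T(q'-q)\ge0$, which is (2.4).

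(a) Given $\zeta'\in\mathcal F_+$, define $t=(qs'+sq')/(2r)>0$, so that $\zeta'=S_\zeta(t)$. By (6.2), we have $t\ge r'$ and
$$2(\min r)\,\|t-r'\|\le2r^T(t-r')\le\|r\|^2+\|r'\|^2-2r^Tr'=\|r'-r\|^2.$$
The affine map $S_\zeta$ is Lipschitz, so (3.3) follows.

(b) Let $\zeta'=S_\zeta(t)$. By (6.2), the numbers $t_i^2-s_i'q_i'$ are nonnegative, and their sum is at most $\|t-r\|^2<(\min t)^2$. Hence $s_i'q_i'>0$. Since $q_is_i'+s_iq_i'=2r_it_i>0$, both $s_i'$ and $q_i'$ are positive. Thus $\zeta'\in\mathcal F_+(\|t\|^2)$, with root $r'\le t$, and
$$(\min t)\,\|t-r'\|\le\sum_i(t_i+r_i')(t_i-r_i')\le\|t-r\|^2.$$
Divide by $(\min t)^2$. ∎

### 6.3 Proof of Theorem 2(ii)–(vi)

(ii) If $\zeta,\zeta'\in\mathcal F_+$ have the same root $r$, then (3.3) gives $\zeta'=S_\zeta(r)=\zeta$. This proves (ii) and the uniqueness in (iv).

(iii) Fix $\zeta\in\mathcal F_+$. Every $\zeta'\in\mathcal F_+(\tau)$ has $\|r'\|^2\le\tau$, so (3.3) bounds $\zeta'$.

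(iv) We first show that *if $r$ is a root and $\|t-r\|<\min t$, then $t$ is a root.* Start at the point with root $r$, and take repeated steps toward the fixed target $t$. By Lemma 3(b), the iterates stay in the bounded set $\mathcal F_+(\|t\|^2)$ and their roots tend to $t$. A cluster point lies in $\mathcal A$ and has $s,q\ge0$ and $sq=t^2>0$. It is therefore a point of $\mathcal F_+$ with root $t$.

Now take any root $r$, and cut the segment from $r$ to $\sqrt g$ into finitely many pieces shorter than $\min\{\min r,\min\sqrt g\}$. This number is a lower bound for all entries along the segment. So each division point in turn is a root, ending with $\sqrt g$.

(v) For $t>0$, let $Z(t)$ be the unique point with root $t$. Estimate (3.3) says that $Z(r')=S_{Z(r)}(r')+O(\|r'-r\|^2)$, where $S_{Z(r)}$ is affine. Hence $Z$ is differentiable at every $r>0$. The unique zero of $F_\gamma$ with $s,q>0$ is $\zeta(\gamma)=Z(\sqrt\gamma\,\mathbf 1)$, and these points make up $\mathcal C$ by definition.

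(vi) For $\gamma\le1$, the curve lies in the bounded set $\mathcal F_+(\ell)$, so it has cluster points as $\gamma\downarrow0$. Each satisfies (2.3) by continuity. ∎

### 6.4 Proof of Theorem 4

(i) Since $M$ and $A$ are block diagonal, the hypotheses give (3.1). Thus Theorem 2 and Lemma 3 apply.

The choice of $\theta$ gives $\|t^{j+1}-t^j\|=\frac16\min t^j$ and $\min t^{j+1}\ge\frac56\min t^j$. Suppose that $\zeta^j\in\mathcal F_+(\|t^j\|^2)$ and $\delta(\zeta^j,t^j)\le\frac14$, as is true for $j=0$. Then
$$\delta(\zeta^j,t^{j+1})\le\frac{1/4+1/6}{5/6}=\frac12,$$
and Lemma 3(b) gives both statements for $j+1$. The iterates are therefore bounded, by Theorem 2(iii). Since $t^j\to0$, their cluster points solve (2.3).

The error bound is weak duality. Let $\zeta\in\mathcal A$ have $s,q\ge0$, and put $\beta=b^Tu-\frac12u^TMu$. Since $u\in U$ and $B^Tu=0$, we have $\rho\ge\beta$ everywhere. The concave function maximized in (2.1) has value $\beta$ and gradient $Aq$ at $u$, so
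$$\rho(y)\le\beta+\sup_{u'\in U}q^TA^T(u'-u)\le\beta+q^Ts.$$
Hence solutions of (2.3) minimize $\rho$, and $\rho(x^j)-\min\rho\le\|t^j\|^2=(1-\theta)^{2j}\|r^0\|^2$.

(ii) Either kind of step is one evaluation of (6.1). The matrix $T$ is block diagonal. Its block $T_k$ has order at most $2d$, and is a block of $M$ plus at most $2l$ rank-one terms with at most $\nu^2$ nonzero entries each. Forming and inverting $T_k$ costs $O(d^3+\nu^2l)$.

By (4.2), $E_k$ involves only $x_{k-1}$ and $x_k$. Therefore
$$\Omega=\sum_{k=1}^NE_k^TT_k^{-1}E_k$$
is block tridiagonal with $n\times n$ blocks, and each summand costs $O(n^3+m^3+d^3)$ to form.

The system in $\Omega$ is solved by the classical forward elimination (see Aravkin, Bell, Burke and Pillonetto, 2013). Eliminating the first block unknown costs $O(n^3)$, and changes only the next diagonal block and the next block of the right-hand side. The remaining Schur complement is again positive definite and block tridiagonal. Repeating this and substituting back costs $O(Nn^3)$.

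All remaining work, including the evaluation of $f$, consists of a fixed number of componentwise operations and matrix–vector products with $M$, $T^{-1}$, $A$, $B$ and their transposes. These fit within the same bounds, so the total is $O[N(n^3+m^3+d^3+\nu^2l)]$. ∎
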